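# FREQUENCY-AGNOSTIC CLUSTERING OF BANDITS: A SIMPLER PROOF VIA ONE SCALAR SUPERMARTINGALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online clustering of linear bandits, $u$ agents share $m$ unknown preference vectors in $\mathbb R^d$. The algorithm LC-CLUB-U lets an agent pool data after a fixed number of its own exploration rounds. Its expected regret is known to be $O(u\log T/(\widetilde\gamma^2\lambda_x)+d\sqrt{mT}\log T)$ under arbitrary oblivious arrivals. The hard step is to keep each personal estimate accurate after exploration ends, without paying for $d\log T$. The existing proof combines a self-normalized bound, two matrix concentration inequalities and a calibration lemma, and it treats two thresholds separately. We replace all of this by Jensen's and Ville's inequalities, applied to one scalar process. This proves the same theorem for the unchanged algorithm, without any concentration bound for a design matrix.

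## 1 INTRODUCTION

Online clustering of bandits speeds up learning by sharing observations among agents with equal preferences (Gentile et al., 2014). Anonymous (2027), cited below as [LC], showed that sharing need not wait for rarely seen agents. In their algorithm LC-CLUB-U, an agent explores uniformly for a fixed number of its own rounds and then joins the certified agents whose estimates are close to its own. Their main result, Theorem 1, places no condition on arrival frequencies and has no explicit factor $d$ in the clustering term.

Once the personal estimates are accurate, the regret bound follows from the usual LinUCB argument. Accuracy is the difficult part, because the estimates keep absorbing adaptively chosen observations. The proof in [LC] divides a confidence radius by the square root of the smallest eigenvalue of the design. It must therefore bound that eigenvalue both before and after certification, and then solve an implicit inequality for the sample size. This suggests a question:

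> *Can a large personal error be ruled out directly, without first controlling the design matrix?*

It can. An error of size $\widetilde\gamma/4$ forces a certain random quadratic function to be not too negative on a small ball, which lies in a fixed spherical shell. At every point of that shell, however, the exponential of the function decays geometrically in expectation. Averaging over the shell gives one supermartingale that detects an error at any time.

**Main contributions.**

- *A direct proof of persistent accuracy.* Two short lemmas (Lemmas 1 and 2) replace Lemmas 1, 2, 6, 9 and 10 of [LC]. They use neither the matrix Chernoff bound nor the Golden–Thompson inequality.
- *The regret theorem with no case distinction.* We obtain Theorem 1 of [LC] with the same algorithm, assumptions and rate, uniformly in $u$ and $m$. One argument covers both of its thresholds.

The separate results of [LC] on Gaussian-perturbed contexts are not treated here.

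## 2 RELATED WORK

**Online clustering of bandits.** Identifying clusters through the smallest eigenvalue of each agent's design goes back to Gentile et al. (2014). Li et al. (2025) secure that eigenvalue by uniform exploration, and [LC] makes the exploration local. The proof in [LC] is the only earlier proof of Theorem 1 that we know. We retain from it the one-round moment bound (8), the triangle-inequality test for edges, and the reduction to at most $u$ deterministic pools. All three are reproved below. Table 1 lists what changes.

Table 1: Ingredients of the two proofs of Theorem 1. Lemma numbers refer to [LC].

| Step | [LC] | This paper |
|---|---|---|
| Personal estimation error | Self-normalized bound (Lemma 1) | Jensen and Ville |
| Design before certification | Matrix Chernoff bound (Lemma 2) | Not needed |
| Design after certification | Trace-exponential supermartingale, Golden–Thompson, Weyl (Lemmas 6, 9) | Not needed |
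| Solving for the sample size | Calibration (Lemma 10) | Not needed |
| The two thresholds | Separate arguments | One argument |
| Pooled regret | LinUCB analysis, extended potential lemma | LinUCB analysis, standard potential lemma |

**Exponential moments and mixtures.** Our tools are classical. Ibragimov & Has'minskii (1981) and Sieders & Dzhaparidze (1987) bound the deviations of an estimator through exponential moments of its objective. Following Zhang (2006), Ziemann (2024) uses a related argument to avoid lower-tail estimates in Gaussian autoregression. Our quadratic function is an offset process in the sense of Liang et al. (2015). Mixing supermartingales is the method of Robbins & Siegmund (1970), and smoothing a quadratic form is a standard PAC-Bayesian device (Audibert & Catoni, 2011; Oliveira, 2016). Closest in technique is Ziemann (2025), who uses uniform measures on nested ellipsoids to prove a self-normalized inequality. Our contribution is to apply these ideas on a shell, with a smoothing radius matched to the information gained after certification.

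## 3 MODEL AND ASSUMPTION

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_V=\sqrt{x^\top Vx}$.

The model is that of [LC]. Agent $i\in\{1,\dots,u\}$ has a parameter $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le S$. In round $t$, agent $i_t$ arrives with contexts $x_{t,1},\dots,x_{t,K}$. The learner picks one, denoted $x_t$, and receives $r_t=\langle x_t,\theta_{i_t}\rangle+\eta_t$. Given everything $\mathcal H_t$ observed before this reward,
$$\mathbb E[e^{s\eta_t}\mid\mathcal H_t]\le e^{s^2R^2/2}\qquad(s\in\mathbb R).$$
Let $T_i$ count the arrivals of agent $i$ up to round $T$, and put
$$\mathrm{Reg}(T)=\sum_{t\le T}\max_a\,\langle x_{t,a}-x_t,\theta_{i_t}\rangle .$$

**Assumption 1 (Well-separated clusters).** The parameters take $m$ distinct values, whose level sets are the clusters. Distinct values are at distance at least a known $\widetilde\gamma>0$.

**Assumption 2 (Stochastic contexts).** Given the past and $i_t$, the $K$ contexts are i.i.d. from a fixed law with $\|x\|\le L$ and $\mathbb E[xx^\top]\succeq\lambda_xI$, where $\lambda_x>0$.

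**Remark 1 (Arrival models).** The arrival sequence is either fixed in advance or random. In the random case, the conditions above are assumed to hold given the entire sequence. Arrivals do not depend on the learner's random draws.

As in the proofs of [LC], we take $T\ge2$, $u\le T$ and $\widetilde\gamma\le2S$; the last is automatic if $m\ge2$. Taking traces in Assumption 2 gives $d\lambda_x\le L^2$.

## 4 LC-CLUB-U AND ITS REGRET

The algorithm uses a ridge parameter $\lambda\ge L^2$, a level $\delta\in(0,1)$ and an integer threshold $q$. For a set of rounds, its *design* is $V=\lambda I+\sum x_tx_t^\top$ and its *ridge estimate* is $V^{-1}\sum r_tx_t$. Put
$$\ell=\log\frac{2u}{\delta},\qquad \beta_t=R\sqrt{d\log\Big(1+\frac{tL^2}{d\lambda}\Big)+2\ell}+\sqrt\lambda\,S .$$

**Personal exploration and certification.** An agent's personal estimate is the ridge estimate from all its own rounds so far. The agent picks arms uniformly in its first $q$ rounds and is then certified. At that moment it is permanently joined to each certified agent whose current personal estimate is within $\widetilde\gamma/2$ of its own.

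**Certified collaboration.** If $i_t$ is already certified, let $V_t$ and $\widetilde\theta_t$ be the design and ridge estimate from all earlier rounds of $i_t$ and its neighbors. The learner picks a context maximizing $\langle x,\widetilde\theta_t\rangle+\beta_t\|x\|_{V_t^{-1}}$.

**Certification threshold.** Let
$$\nu=L^2\Big(\frac{\lambda_x}{L^2}\Big)^K\le\lambda_x,\qquad D=\frac{128R^2d}{\widetilde\gamma^2}\log\Big(1+\frac{512R^2L^2}{\widetilde\gamma^2\lambda\nu}\Big)+\frac{8\lambda S}{\widetilde\gamma}.$$
Equations (4) and (29) of [LC] prescribe $q=n_{\rm cert}=\min\{q_1,q_2\}$, where
$$q_1=\Big\lceil\frac1{\lambda_x}\max\Big\{8L^2(\ell+\log d),\ \frac{32\beta_T^2}{\widetilde\gamma^2}\Big\}\Big\rceil,\qquad q_2=\Big\lceil\frac1{\lambda_x}\max\Big\{8L^2(\ell+\log 2d),\ \frac{1024R^2\ell}{\widetilde\gamma^2}+4D\Big\}\Big\rceil .$$
We need only two immediate consequences of these formulas. Since $\beta_T^2\ge2R^2\ell$, both candidates satisfy
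$$q\lambda_x\ \ge\ \max\{8L^2,\ 64R^2/\widetilde\gamma^2\}\,\ell. \tag{1}$$
Since $n_{\rm cert}\le q_2$,
$$n_{\rm cert}\le\Big(8L^2+\frac{1024R^2}{\widetilde\gamma^2}\Big)\frac{\ell}{\lambda_x}+C_\gamma,\qquad C_\gamma=1+\frac{8L^2\log 2d+4D}{\lambda_x}. \tag{2}$$

**Theorem 1 (Regret of LC-CLUB-U; [LC], Theorem 1).** *In the model of Section 3, LC-CLUB-U with $\lambda\ge L^2$, $\delta=1/T$ and $q=n_{\rm cert}$ satisfies*
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\frac{u}{\widetilde\gamma^2\lambda_x}\log T+d\sqrt{mT}\log T\Big). \tag{3}$$
*The implied constant depends only on $L,R,S$. The bound holds for all $T\ge T_0$, where $T_0$ depends only on $d,K,L,R,S,\lambda,\lambda_x,\widetilde\gamma$.*

**Comparison with prior guarantees.** These are the same dependencies as in [LC], whose proof uses the starting horizon
$$T_{\rm LC}=\max\{2,\ e^{\lambda S^2},\ e^{\widetilde\gamma^2\lambda_xC_\gamma}\}.$$
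Our proof, complete in Appendix A.1, uses $T_0=\max\{T_{\rm LC},C^2\}$, with $C$ defined in (4). Appendix A.2, which Theorem 1 does not need, compares the constants. For $K\ge2$ it shows that $C^2\le T_{\rm LC}^{1/(60R^2)}$, so the two horizons coincide when $R^2\ge1/60$. With one use of the matrix Chernoff bound, it also recovers the finite-sample Theorem 4 of [LC] for all parameters.

**Proof sketch.** (i) A large personal error forces a lower bound on an average of exponentials over a shell (Lemma 1). (ii) After rescaling, that average is a supermartingale, so such an error is unlikely ever to occur after certification (Lemma 2). (iii) Accurate estimates give correct edges, and the LinUCB analysis then applies in each cluster (Theorem 2).

**Remark 2 (Other thresholds).** The proof also gives (3) for the smallest $q$ satisfying (1), which involves neither $d$ nor $K$ explicitly. This is an asymptotic statement, since $C$, like $T_{\rm LC}$, is exponential in $dK\log(L^2/\lambda_x)$.

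## 5 CONCLUSION

Local certification asks only whether an error exceeds one fixed radius. A scalar supermartingale built at that radius answers the question for the exploratory and adaptive rounds together. The weak information rate after certification affects only the prefactor of the tail bound, which explains why it does not multiply $\log T$.

## A PROOFS

We condition throughout on the arrival sequence. Each agent's rounds and its certification time are then deterministic. Averaging over the sequence gives the unconditional statements. Facts 1–4 are standard results, stated in Appendix A.3.

### A.1 Theoretical Analysis of LC-CLUB-U

Fix an agent with parameter $\theta$. Number its own contexts and noises $(x_k,\eta_k)$, and let $\widehat\theta_n$ be its estimate after $n$ own rounds. Define
$$F_n(w)=\frac1{R^2}\sum_{k\le n}\big(\eta_k\langle w,x_k\rangle-\langle w,x_k\rangle^2\big).$$
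Let $\pi$ be the uniform probability measure on the shell $\{\widetilde\gamma/5\le\|w\|\le3\widetilde\gamma/10\}$, and set
$$h=L^2+\frac{50R^2}{\widetilde\gamma^2},\qquad \rho=\frac{R}{4L}\sqrt{\frac{d\nu}{h}},\qquad C=e^{\lambda S\widetilde\gamma/(4R^2)}\Big(\frac{3\widetilde\gamma}{10\rho}\Big)^d. \tag{4}$$
None of these depends on $u,m,T$ or $\delta$. Since $d\nu\le L^2$, we have $\rho^2\le R^2/(16h)\le\widetilde\gamma^2/800$, and so $\rho<\widetilde\gamma/20$.

**Lemma 1 (A large error is visible on the shell).** *If $\|\widehat\theta_n-\theta\|\ge\widetilde\gamma/4$, then*
$$\int e^{F_n}\,d\pi\ \ge\ C^{-1}e^{-n\nu/(16h)}. \tag{5}$$

*Proof.* Put $\Delta=\widehat\theta_n-\theta$. The normal equation of ridge regression reads
$$\sum_{k\le n}\big(\eta_k-\langle\Delta,x_k\rangle\big)x_k=\lambda(\theta+\Delta).$$
Choose $s\in(0,1]$ so that $w_0=s\Delta$ has norm $\widetilde\gamma/4$. Since $s^2\le s$,
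$$R^2F_n(w_0)\ \ge\ s\sum_{k\le n}\big(\eta_k-\langle\Delta,x_k\rangle\big)\langle\Delta,x_k\rangle=\lambda\langle w_0,\theta+\Delta\rangle\ \ge\ -\frac{\lambda S\widetilde\gamma}{4}.$$

The ball $B$ with center $w_0$ and radius $\rho$ lies in the shell, and $\pi(B)\ge(10\rho/(3\widetilde\gamma))^d$. Let $w_0+\xi$ be uniform on $B$. By symmetry, $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq(\rho^2/d)I$. As $F_n$ is quadratic,
$$\mathbb E_\xi F_n(w_0+\xi)\ \ge\ F_n(w_0)-\frac{n\rho^2L^2}{dR^2}\ \ge\ -\frac{\lambda S\widetilde\gamma}{4R^2}-\frac{n\nu}{16h}.$$
Jensen's inequality gives $\int e^{F_n}d\pi\ge\pi(B)\exp(\mathbb E_\xi F_n(w_0+\xi))$, which proves (5). □

**Lemma 2 (Persistent accuracy).** *Suppose $q$ satisfies (1). With probability at least $1-C\delta/(2u)$, we have $\|\widehat\theta_n-\theta\|<\widetilde\gamma/4$ at every count $n\ge q$ that the agent reaches.*

*Proof.* Fix $w$ in the shell and put $v=w/\|w\|$. Let $\mathbb E_k$ denote expectation given the whole history before the agent's $k$-th round. Integrating out the noise and using $e^{-z}\le1-z/(1+z)$ for $z\ge0$, we get
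$$\mathbb E_k\,e^{F_k(w)-F_{k-1}(w)}\ \le\ \mathbb E_k\,e^{-\langle w,x_k\rangle^2/(2R^2)}\ \le\ 1-\mathbb E_k\frac{\langle v,x_k\rangle^2}{2R^2/\|w\|^2+\langle v,x_k\rangle^2}\ \le\ 1-\frac{\mathbb E_k\langle v,x_k\rangle^2}{h}. \tag{6}$$

For $k\le q$ the arm is uniform, so
$$\mathbb E_k\langle v,x_k\rangle^2\ge\lambda_x. \tag{7}$$
In any round, the $K$ candidate values of $\langle v,x\rangle^2/L^2$ are independent and lie in $[0,1]$. The selected value is at least their product. Hence, whatever the selection rule,
$$\mathbb E_k\langle v,x_k\rangle^2\ge L^2(\lambda_x/L^2)^K=\nu. \tag{8}$$

Let $A_n=\lambda_x\min\{n,q\}+\nu(n-q)_+$, and note that $A_n\ge n\nu$. By (6)–(8), the inequality $1-z\le e^{-z}$ and Tonelli's theorem,
$$Z_n=e^{A_n/h}\int e^{F_n}\,d\pi$$
is a nonnegative supermartingale with $Z_0=1$.

Condition (1) gives $h\ell\le(\frac18+\frac{50}{64})q\lambda_x\le\frac{15}{16}q\lambda_x$. If the error is at least $\widetilde\gamma/4$ at some $n\ge q$, then Lemma 1 yields
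$$CZ_n\ \ge\ e^{15A_n/(16h)}\ \ge\ e^{15q\lambda_x/(16h)}\ \ge\ e^{\ell}.$$
By Ville's inequality (Fact 1), this has probability at most $Ce^{-\ell}=C\delta/(2u)$. □

What remains is the LinUCB analysis, applied as in [LC].

**Theorem 2 (Finite-sample regret).** *If $q$ satisfies (1), then with probability at least $1-(1+C)\delta/2$,*
$$\mathrm{Reg}(T)\le2LS\sum_{i=1}^u\min\{T_i,q\}+2\beta_T\sqrt{2dmT\log\Big(1+\frac{TL^2}{d\lambda}\Big)}. \tag{9}$$

*Proof.* Call round $t$ *certified* if $i_t$ was certified before it. For such a round, let $P_t$ be the set of agents in the cluster of $i_t$ that were certified before round $t$.

*Edges.* With probability at least $1-C\delta/2$, the conclusion of Lemma 2 holds for all agents. By the triangle inequality, two compared estimates are then less than $\widetilde\gamma/2$ apart within a cluster, and more than $\widetilde\gamma/2$ apart across clusters. So the pool used in every certified round is $P_t$.

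*Confidence.* The sets $P_t$ are deterministic. Each is determined by its last-certified member, so there are at most $u$ of them. Apply Fact 2 at level $\delta/(2u)$ to the rounds belonging to each set, in chronological order. Outside a further event of probability at most $\delta/2$, every certified round has $\|\widetilde\theta_t-\theta_{i_t}\|_{V_t}\le\beta_t$. For each candidate $x$ in such a round,
$$\langle x,\theta_{i_t}\rangle\le\langle x,\widetilde\theta_t\rangle+\beta_t\|x\|_{V_t^{-1}}\le\langle x_t,\widetilde\theta_t\rangle+\beta_t\|x_t\|_{V_t^{-1}}\le\langle x_t,\theta_{i_t}\rangle+2\beta_T\|x_t\|_{V_t^{-1}}.$$

*Summation.* The matrix $V_t$ dominates the design of the earlier certified rounds of the same cluster. By Fact 3, each cluster therefore contributes at most $2d\log(1+TL^2/(d\lambda))$ to the sum of $\|x_t\|^2_{V_t^{-1}}$ over certified rounds. Cauchy–Schwarz bounds the regret of these rounds by the second term of (9). The other $\sum_i\min\{T_i,q\}$ rounds cost at most $2LS$ each. □

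*Proof of Theorem 1.* Take $\delta=1/T$, $q=n_{\rm cert}$ and $T\ge T_0=\max\{T_{\rm LC},C^2\}$. Then
$$\ell\le3\log T,\qquad \log\Big(1+\frac{TL^2}{d\lambda}\Big)\le2\log T,\qquad \sqrt\lambda S\le\sqrt{\log T},\qquad C_\gamma\le\frac{\log T}{\widetilde\gamma^2\lambda_x}.$$
Thus $\beta_T\le(\sqrt8R+1)\sqrt{d\log T}$. Also, (2) and $\widetilde\gamma\le2S$ give $q=O(\log T/(\widetilde\gamma^2\lambda_x))$. So the right side of (9) has the order claimed in (3). Since $\mathrm{Reg}(T)\le2LST$ always, the failure event adds at most $LS(1+C)\le2LS\sqrt T$ to the expectation. □

### A.2 Matching the Finite-Sample Constants

This subsection is not used above. We assume $K\ge2$, since the regret is zero for $K=1$.

**Size of $C$.** Put $y=L^2/(d\nu)\ge d^{K-1}\ge d$ and $\sigma=\lambda\widetilde\gamma^2/(512R^2d)$. Let $J=(1+\sigma)(1+y/\sigma)$. Then $J\ge1+\sigma$ and $J\ge(1+\sqrt y)^2\ge\max\{4,y\}$. Using $L^2\le\lambda$,
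$$\Big(\frac{3\widetilde\gamma}{10\rho}\Big)^2\le1.44\,y\,(50+512d\sigma)\le4^5y^2(1+\sigma)\le J^8.$$
Moreover $4d\log(1+\sigma)\le4d\sigma\le\lambda S\widetilde\gamma/(64R^2)$, because $\widetilde\gamma\le2S$. Therefore
$$\log C\le\frac{17\lambda S\widetilde\gamma}{64R^2}+4d\log\Big(1+\frac y\sigma\Big)\le\frac{\widetilde\gamma^2D}{30R^2}. \tag{10}$$
As $\log T_{\rm LC}\ge4\widetilde\gamma^2D$, this gives $C^2\le T_{\rm LC}^{1/(60R^2)}$.

**Proposition 1 (Removing $C$).** *For $q=n_{\rm cert}$, inequality (9) holds with probability at least $1-3\delta/2$. Consequently, Theorem 1 holds with $T_0=T_{\rm LC}$ for every $R$.*

*Proof.* By the proof of Theorem 2, it suffices to replace the failure probability in Lemma 2 by $2e^{-\ell}$. Consider an agent that reaches count $q$, and let $G$ be the event $\sum_{k\le q}x_kx_k^\top\succeq(q\lambda_x/2)I$. Fact 4 gives $\mathbb P(G^c)\le e^{-\ell}$.

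If $q=q_1$, we argue as in [LC]. On $G$ and the event of Fact 2 at level $e^{-\ell}$, the error at every count $n\ge q$ is at most $\beta_T/\sqrt{\lambda+q\lambda_x/2}<\widetilde\gamma/4$.

If $q=q_2$, replace $Z_n$ by
$$Z_n'=e^{\nu(n-q)_+/h}\int\exp\Big(F_n(w)+\sum_{k\le\min\{n,q\}}\frac{\langle w,x_k\rangle^2}{2R^2}\Big)\,d\pi(w).$$
This is a supermartingale starting at $1$, by the noise condition for $k\le q$ and by (6) and (8) afterwards. Put $b=q\lambda_x\widetilde\gamma^2/(100R^2)$, so that $q\nu/(16h)\le b/8$. On $G$, the added sum is at least $b$ for $n\ge q$. By Lemma 1, an error of at least $\widetilde\gamma/4$ then forces $CZ_n'\ge e^{7b/8}$. The definition of $q_2$ and (10) give
$$\frac{7b}{8}\ \ge\ 8\ell+\frac{7\widetilde\gamma^2D}{200R^2}\ \ge\ \ell+\log C.$$
Fact 1 bounds the probability of this by $e^{-\ell}$. □

Taking expectations and using the concavity of $\min\{\cdot,q\}$ also gives the expected-regret bound in Theorem 4 of [LC].

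### A.3 Technical Inequalities

The proof in [LC] also relies on each of the following results. Our proof of Theorem 1 uses only the first three, and uses Facts 2 and 3 only for the pooled LinUCB step.

**Fact 1 (Ville, 1939).** *A nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\exists n:Z_n\ge z)\le1/z$ for every $z>0$.*

**Fact 2 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 10).** *Let $r_k=\langle x_k,\theta\rangle+\eta_k$, where $\|\theta\|\le S$, the $x_k$ are predictable with $\|x_k\|\le L$, and the $\eta_k$ are adapted and conditionally $R$-sub-Gaussian. Let $W_n$ and $\widehat\theta_n$ be the design and ridge estimate of the first $n$ observations. For $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, for all $n$,*
$$\|\widehat\theta_n-\theta\|_{W_n}\le R\sqrt{d\log\Big(1+\frac{nL^2}{d\lambda}\Big)+2\log\frac1\varepsilon}+\sqrt\lambda\,S .$$

**Fact 3 (Abbasi-Yadkori et al., 2011, Lemma 11).** *If $\|x_k\|^2\le L^2\le\lambda$ and $W_n=\lambda I+\sum_{k\le n}x_kx_k^\top$, then*
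$$\sum_{k\le n}\|x_k\|^2_{W_{k-1}^{-1}}\le2d\log\Big(1+\frac{nL^2}{d\lambda}\Big).$$

**Fact 4 (Tropp, 2012, Corollary 5.2).** *If $x_1,\dots,x_q\in\mathbb R^d$ are independent, with $\|x_k\|\le L$ and $\mathbb E[x_kx_k^\top]\succeq\lambda_xI$, then $\sum_kx_kx_k^\top\succeq(q\lambda_x/2)I$ with probability at least $1-d\,e^{-q\lambda_x/(8L^2)}$.*
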